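# The Cost of Learning an Edge for Causal Effect Estimators in Binary Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When some edges of a causal diagram are in doubt, a score such as the AIC or BIC often decides which to keep before the effect is estimated from the same data. We ask how much this decision can add to the mean squared error, and how the answer depends on where the edges lie. For any binary network, sample size $N$ and penalty $\lambda$ per parameter, we show that exactly three cases occur. The estimate is unchanged, or the worst-case cost is of order $\lambda/N^2$, or it is of order $\lambda/N$. Graphical criteria give the case for each edge, and a set of edges costs the same order as its worst member. We then determine the unique smallest set of edges to restore to a graph learned with the BIC so that there is no cost at leading order. This extends double selection of confounders to whole networks and shows that it is necessary.

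## 1 Introduction

A causal directed acyclic graph (DAG) expresses the effect of an exposure $X$ on an outcome $Y$ through the conditional distributions of its nodes (Pearl, 1995). For binary data we can estimate the probability tables by observed frequencies and marginalise (Moffa et al., 2017). When the graph is known, graphical criteria describe the leading-order precision of this estimator and of covariate adjustment (Rotnitzky and Smucler, 2020; Henckel et al., 2022; Guo et al., 2023).

Kuipers and Moffa (2020) went beyond leading order for the v-structure $X\to Y\leftarrow Z$. They compared the marginalisation estimator $M$ with the raw estimator $R$, obtained by deleting $Z\to Y$, and found that $R$ is more precise when the edge is weak. They related the crossover to the strengths at which the AIC and BIC detect the edge, and left the influence of structure learning for further work.

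An analyst who follows the score uses $R$ on some samples and $M$ on others. Such estimators can behave badly: with the BIC, their worst-case error typically has a larger order than $1/N$ (Leeb and Pötscher, 2005, 2008; Yang, 2005). In the v-structure, however, let $\hat\beta_x$ be the estimated effect of $Z$ on $Y$ when $X=x$. Then

$$R-M=\sum_{x=0,1}(2x-1)\,\big[\hat p(Z=1\mid X=x)-\hat p(Z=1)\big]\,\hat\beta_x .\tag{1}$$

The bracket is small because $X$ and $Z$ are independent, and the score deletes the edge only when $\hat\beta_x$ is small too. Learning this edge therefore hardly moves the estimate. Which edges of a general DAG behave in this way, and what do they cost? Could more remote edges cost $N^{-3}$ or $N^{-4}$? Could several harmless edges be harmful together?

Theorem 1 answers these questions for every binary DAG and every set of uncertain edges of known direction. Theorem 2 characterises the rules for restoring edges that remove the leading-order cost.

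Several ingredients have precedents. The order $\lambda/N$ is the phenomenon studied by Leeb and Pötscher, and Hjort and Claeskens (2003) give the general leading-order theory of selection among nearby models. Modelling prognostic covariates in a randomised trial is known to be harmless at leading order (Tsiatis et al., 2008), and double selection is due to Belloni et al. (2014). Our graphical conditions resemble those with which Guo et al. (2023) remove uninformative variables from a known graph. Zhao (2026) classifies weak edges for honest confidence intervals after causal discovery, through a criterion on whether the effect remains identified. Here the effect is always identified. What we add is the complete graphical classification of the cost, its exact order when the leading term vanishes, and the minimal repair.

## 2 Causal Estimates for a Learned DAG

Let $G$ be a DAG on binary variables, with a fixed topological order and distinct nodes $X$ and $Y$. We write $\mathrm{pa}(v)$ for the parents of $v$ in $G$, and count each node among its own ancestors and descendants. The probability tables

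$$\theta_v(a)=p(v=1\mid \mathrm{pa}(v)=a)$$

range over an open unit cube $\Theta$. For a subgraph $H$ on the same nodes, $\Theta_H$ consists of the parameters whose tables depend only on the parents in $H$. With $p_x$ the distribution under $\mathrm{do}(X=x)$, the causal effect is

$$F(\theta)=p_1(Y=1)-p_0(Y=1).$$

From $N$ independent observations we obtain the empirical distribution $\hat p$ and the empirical tables $\hat\theta$, with empty cells filled by $\frac12$. The fitted distribution is $p_{\hat\theta}$ and the marginalisation estimator is $M=F(\hat\theta)$.

Some edges of $G$ are declared *uncertain*. The candidate graphs arise by deleting any subset of them. For example, if $G$ is complete and all its edges are uncertain, only the causal order is known. We select the candidate $\hat H$ minimising $-2$ times the log-likelihood plus $\lambda\ge1$ times the number of parameters. The AIC has $\lambda=2$ and the BIC has $\lambda=\log N$.

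The selection separates over nodes. At $v$, put $t=\hat\theta_v$ and $\pi(a)=\hat p(a)$. A parent set $T$ has fitted table $m^T(t,\pi)$, the $\pi$-weighted average of $t$ over the configurations that agree on $T$. Its deviance is

$$\mathrm{dev}_T(t,\pi)=2N\sum_a\pi(a)\,\mathrm{kl}\big(t(a),m^T(a)\big)=2N\min_m\sum_a\pi(a)\,\mathrm{kl}\big(t(a),m(a)\big),\tag{2}$$

where $\mathrm{kl}$ is the Bernoulli relative entropy and $m$ ranges over tables depending only on $T$. We minimise $\mathrm{dev}_T+\lambda2^{|T|}$, breaking ties by a fixed ordering of the sets. The selected tables $\tilde\theta$ give the estimator $\tilde M=F(\tilde\theta)$.

With $D=\tilde M-M$, the cost of learning is

$$\Delta(\theta)=E[(\tilde M-F)^2]-E[(M-F)^2]=E[D^2]+2E[(M-F)D].\tag{3}$$

We fix $0<\varepsilon<\frac12$, let $\Theta_\varepsilon$ be the set of parameters with all entries in $[\varepsilon,1-\varepsilon]$, and study $\Delta^*=\sup_{\Theta_\varepsilon}\Delta$. The positive constants $c$ and $C$ depend only on $G$ and $\varepsilon$, and may change from line to line.

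Let $\Omega$ be the event that $\hat p\ge p/2$ everywhere. Its complement has probability at most $Ce^{-cN}$. In expectations of statistics bounded by a power of $N$, we may therefore insert or remove its indicator with exponentially small error. On $\Omega$ the tables $\hat\theta$ and $\tilde\theta$ stay in a compact subset of $\Theta$. The variable $\zeta=1+\sqrt N|\hat p-p|$ has bounded moments of every order.

The selected parent set scores at least as well as $\mathrm{pa}(v)$, so its deviance is at most $C\lambda$. Whenever $\pi(a)\ge p(a)/2$ for all $a$, Pinsker's inequality then bounds $e_v=\tilde\theta_v-\hat\theta_v$ by

$$|e_v|\le C\sqrt{\lambda/N}.\tag{4}$$

### 2.1 The Difference Between the Estimators

The effect $F$ is affine in each table. Hence the sensitivity

$$g_v(a;\theta)=\frac1{p(a)}\frac{\partial F}{\partial\theta_v(a)}\tag{5}$$

is a rational function that does not involve $\theta_v$. Let $\theta^{(v)}$ take its tables from $\hat\theta$ up to $v$ and from $\tilde\theta$ afterwards. Changing one table at a time gives, on $\Omega$,

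$$D=\sum_v\sum_a p_{\hat\theta}(a)\,g_v(a;\theta^{(v)})\,e_v(a).\tag{6}$$

Pooling preserves weighted means, so

$$\sum_a\hat p(a)\,\varphi(a)\,e_v(a)=0\tag{7}$$

for every $\varphi$ that does not depend on the deleted parents. If no $g_v$ depends on an uncertain parent, we obtain the general form of Equation (1):

$$D=\sum_v\sum_a\big[p_{\hat\theta}(a)-\hat p(a)\big]\,g_v(a;\theta^{(v)})\,e_v(a).\tag{8}$$

We therefore need to know on which parents $g_v$ depends, and when the sum vanishes identically.

### 2.2 Safe Edges

With Section 4 in mind, we work relative to any subgraph $H$. Call $v$ *active in $H$* if, after restoring all edges of $G$ into $v$, there is a directed path from $X$ to $Y$ and one from $v$ to $Y$ that avoids $X$. In particular, $X$ is never active.

For an edge $u\to v$ of $G$, put $B=\mathrm{pa}(v)\setminus\{u\}$. The edge is *safe in $H$* if $v$ is not active in $H$, or if both of the following hold.

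- **(S1)** After adding a new node $I$ and the edge $I\to X$ to $H$, the set $B$ d-separates $u$ from $I$. In particular, $u\ne X$.
- **(S2)** Either $v=Y$, or $(B\cup\{v\})\setminus\{X\}$ d-separates $u$ from $Y$ in $H$ with the node $X$ removed.

**Lemma 1.** *The function $g_v(\cdot\,;\theta)$ is free of $u$ for every $\theta\in\Theta_H$ if and only if $u\to v$ is safe in $H$. If $v$ is not active then $g_v=0$ on $\Theta_H$. If it is active then no entry $g_v(a;\cdot)$ vanishes identically on $\Theta_H$.*

*Proof.* If $v$ is not active, then $F$ is unaffected by varying $\theta_v$ and so $g_v=0$. Otherwise

$$g_v(a)=\sum_{x=0,1}(2x-1)\frac{p_x(a)}{p(a)}\big[p_x(Y=1\mid a,v=1)-p_x(Y=1\mid a,v=0)\big],\tag{9}$$

omitting terms with $p_x(a)=0$. Write $a=(u,b)$, and let $I$ switch the intervention on. Then (S1) gives $p_x(u\mid b)=p(u\mid b)$, so the ratio is free of $u$. By (S2) the bracket is free of $u$ too. The converse and the last claim are proved in Appendix A. ∎

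### 2.3 Nested Edges

Call $u\to v$ *nested* if $G$ has a directed path $w_n\to\dots\to w_1\to w_0=v$ with

$$\mathrm{pa}(w_{i-1})\subseteq\mathrm{pa}(w_i)\cup\{w_i\}\quad(1\le i\le n),\qquad\mathrm{pa}(w_n)\subseteq B .$$

**Lemma 2.** *If $u\to v$ is nested, then on $\Omega$ the ratio $p_{\hat\theta}(a)/\hat p(a)$ is free of $u$. Otherwise there is a configuration $b$ of $B$ for which*

$$\sqrt N\,\big[\hat p(u=1\mid b)-p_{\hat\theta}(u=1\mid b)\big]\tag{10}$$

*has positive asymptotic variance for almost all values of the tables before $v$.*

*Proof.* Suppose the edge is nested. A parent of $w_n$ lies in $\mathrm{pa}(w_0)$ and is not on the path, so by induction it lies in every $\mathrm{pa}(w_i)$.

Consider the ratio of fitted to empirical marginals on $\mathrm{pa}(w_i)$, starting at $i=n$. Adjoining $w_i$ leaves it unchanged, because the fitted table of $w_i$ is the empirical one. Marginalising to $\mathrm{pa}(w_{i-1})$ also leaves it unchanged, because it depends only on $\mathrm{pa}(w_n)$. At $i=0$ it therefore depends only on $B$. The second claim is proved in Appendix B. ∎

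### 2.4 Three Types of Edge

We call an edge $u\to v$

- *costly* if it is not safe in $G$;
- *inert* if $v$ is not active in $G$, or if the edge is both safe in $G$ and nested;
- *cheap* otherwise.

The type can be found in polynomial time from d-separations and path searches. Some examples are:

| DAG | Inert | Cheap | Costly |
|---|---|---|---|
| $X\to Y\leftarrow Z$ | | $Z\to Y$ | $X\to Y$ |
| v-structure with $Z\to X$ | $Z\to X$ | | $X\to Y$, $Z\to Y$ |
| v-structure with $X\to Z$ | $Z\to Y$ | | $X\to Y$, $X\to Z$ |
| v-structure with $Z\to W\to Y$ | | $Z\to Y$, $W\to Y$ | $X\to Y$, $Z\to W$ |
| $X\to W\to Y$ with $W\leftarrow Z\to Y$ | | | all four edges |

In the last two rows $X$ is randomised, yet some edges out of the baseline covariate $Z$ are costly.

## 3 Asymptotic Behaviour

**Theorem 1.** *There are constants $c,C>0$ such that the following hold for all large $N$ and all $1\le\lambda\le cN$.*

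1. *If all uncertain edges are inert, then $\tilde M=M$ on $\Omega$, and $|\Delta^*|\le Ce^{-cN}$.*
2. *If some uncertain edge is cheap and none is costly, then $c\lambda/N^2\le\Delta^*\le C\lambda/N^2$.*
3. *If some uncertain edge is costly, then $c\lambda/N\le\Delta^*\le C\lambda/N$.*

In the first case, Lemmas 1 and 2 show that $g_v\,p_{\hat\theta}/\hat p$ is free of every uncertain parent of $v$. Equations (6) and (7) then give $D=0$.

For the rest of the proof, put $\tau=\lambda/N^2$ in the second case and $\tau=\lambda/N$ in the third.

### 3.1 Upper Bounds

For later use we also track how the cost decays when the edges are strong. Call $r\in[0,\sqrt N]$ a *margin* at $\theta$ if, at every node $v$, no edge is deleted whenever $\sqrt N|t-\theta_v|<r$ and $\pi(a)\ge p(a)/2$ for all $a$. The value $r=0$ is always a margin. Put $q=1+\dim\Theta$ and $\alpha=(1+r)^{-q}$. We show that

$$E[D^2]\le C\tau\alpha^2,\qquad|E[D]|\le C\sqrt N\,\tau\alpha,\qquad|E[(M-F)D]|\le C\tau\alpha .\tag{11}$$

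With $r=0$, these give the upper bounds of the theorem. Exponentially small errors are absorbed, since $\tau\alpha$ is at least a fixed power of $1/N$.

On $\Omega$ a deletion forces $1+r\le C\zeta$, so Equation (4) gives

$$|e_v|\le C\sqrt{\lambda/N}\,\zeta^q\alpha .\tag{12}$$

Also $|M-F|\le C\zeta/\sqrt N$. In the third case, (11) now follows from $|D|\le C\sum_v|e_v|$.

In the second case, the bracket in Equation (8) is $O(\zeta/\sqrt N)$, which gives the first bound in (11). Bounding the cross term in the same way would only give order $\sqrt\lambda N^{-3/2}$, so we need a cancellation.

**Linearisation.** Taylor expansion on $\Omega$ gives

$$p_{\hat\theta}(a)-\hat p(a)=\eta_{va}+O(\zeta^2/N),\qquad M-F=\sum_wS_w+O(\zeta^2/N).$$

Here $\eta_{va}$ is the sample mean of a bounded, centred function of the nodes before $v$, and

$$S_w=\sum_{a'}\hat p(a')\,g_w(a';\theta)\big[\hat\theta_w(a')-\theta_w(a')\big]$$

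is a sample mean of likelihood scores of node $w$.

The difference $p_{\hat\theta}(a)-\hat p(a)$ vanishes whenever $\hat p$ factorises along $G$. Differentiating along the model shows that $\eta_{va}$ is uncorrelated with every score, so $E[S_w\eta_{va}]=0$.

Since $|\theta^{(v)}-\theta|\le C\zeta\sqrt{\lambda/N}$, Equations (8) and (12) give

$$D=\sum_{v,a}g_v(a;\theta)\,\eta_{va}\,e_v(a)+O\big(\zeta^{q+2}\lambda N^{-3/2}\alpha\big).$$

It therefore suffices to prove

$$E[\eta_{va}e_v(a)]=O(\lambda N^{-3/2}\alpha),\qquad E[S_w\eta_{va}e_v(a)]=O(\lambda N^{-2}\alpha).\tag{13}$$

**The Cancellation.** Let $\xi=\sqrt N(\hat\theta_v-\theta_v)$, and let $f(\xi)$ be either 1 or a coordinate of $\xi$. Put $\delta=N^{-1/2}+\max_{a'}|\hat p(a')-p(a')|$, where $a'$ ranges over the parent configurations of $v$. Then $\delta\le C\zeta/\sqrt N$. Appendix C provides a bounded, non-random $\mu_f$ such that

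$$\big|E[f(\xi)e_v(a)\mid\text{data on the nodes before }v]-\mu_f\big|\le C\delta\lambda\alpha/\sqrt N\tag{14}$$

whenever all $\hat p(a')\ge p(a')/2$.

Take $f=1$ and condition on the earlier nodes. The constant $\mu_f$ contributes nothing, because $E[\eta_{va}]=0$ and $E[S_w\eta_{va}]=0$. This proves the first part of (13), and the second for $w$ before $v$.

For $w$ after $v$, the variable $S_w$ has mean zero given the data on all nodes before $w$, so the expectation vanishes. For $w=v$ we have

$$S_v=N^{-1/2}\sum_{a'}p(a')\,g_v(a';\theta)\,\xi(a')+O(\zeta^2/N).$$

We bound the remainder with (12), and apply (14) with $f=\xi(a')$ together with $E[\eta_{va}]=0$. This completes the proof of (11).

### 3.2 Lower Bounds

The cross term in Equation (3) may be negative and of the same order as $E[D^2]$. We remove it by averaging over the parameters, a device from the theory of second-order efficiency (Ghosh and Subramanyam, 1974).

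Choose an uncertain edge $u\to v$ that is cheap in the second case and costly in the third. Its strength is the vector $\beta$ with the $k=2^{|B|}$ entries $\beta_b=\theta_v(1,b)-\theta_v(0,b)$.

By Lemmas 1 and 2, we can choose a configuration $b_0$ and an interior point $\theta^\circ$ of $\Theta_\varepsilon$ with the following properties.

- We have $\beta=0$, while for every other edge the child's table depends on that parent.
- For a costly edge, $g_v(0,b_0)\ne g_v(1,b_0)$.
- For a cheap edge, $g_v(0,b_0)\ne0$ and (10) has positive asymptotic variance at $b_0$.

These requirements are compatible, since the last two exclude only null sets of the tables other than $\theta_v$. We work in a small box around $\theta^\circ$.

By Equation (4), an edge can be deleted only if its estimated strength is $O(\sqrt{\lambda/N})$. For $\lambda/N$ small enough, $r=c\,(|\beta|\sqrt{N/\lambda}-C)_+$ is therefore a margin throughout the box. With $V=(\lambda/N)^{k/2}$, integration over the box gives

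$$\int_{|\beta|\ge y\sqrt{\lambda/N}}\alpha\,\mathrm d\theta\le\frac{CV}{1+y},\qquad y\ge0.\tag{15}$$

Let $\chi\ge0$ be smooth, supported in the box and equal to 1 near $\theta^\circ$. Indexing all table entries by $j$, we use the weight

$$\omega(\theta)=\chi(\theta)\Big/\prod_j\theta_j(1-\theta_j).$$

**The Squared Term.** When only $u\to v$ is deleted, Equation (6) becomes $D=\sum_b\kappa_b\hat\beta_b$, where

$$\kappa_b=p_{\hat\theta}(0,b)\,g_v(0,b;\hat\theta)\,\hat p(u=1\mid b)-p_{\hat\theta}(1,b)\,g_v(1,b;\hat\theta)\,\hat p(u=0\mid b).$$

For a costly edge, $\kappa_{b_0}$ converges to a non-zero limit. For a cheap edge,

$$\kappa_b=p_{\hat\theta}(b)\,g_v(0,b;\hat\theta)\big[\hat p(u=1\mid b)-p_{\hat\theta}(u=1\mid b)\big].$$

In that case $\sqrt N\kappa$ is asymptotically normal, with a non-degenerate coordinate $b_0$. Its linear part involves only the nodes before $v$, so it is asymptotically independent of $\sqrt N(\hat\beta-\beta)$.

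Put $\sigma=1$ for a costly edge and $\sigma=N^{-1/2}$ for a cheap one, so that $\tau=\sigma^2\lambda/N$. By the central limit theorem there are $c_1,C_1>0$ such that, for each fixed $c_3>0$, the event

$$|\kappa_{b_0}|\ge c_1\sigma,\qquad|\kappa|\le C_1\sigma,\qquad|\hat\beta-\beta|\le c_3/\sqrt N$$

has probability bounded away from zero, uniformly in the box for large $N$.

Take $\beta$ within $c_3\sqrt{\lambda/N}$ of $c_2\sqrt{\lambda/N}$ times the unit vector $b_0$. Choose $c_2$ small, and then $c_3$ much smaller. Apart from an exponentially unlikely set, all other edges are kept, and on the event above $\mathrm{dev}_B\le CN|\hat\beta|^2<k\lambda$. The edge is then deleted, and $|D|\ge(c_1c_2-2C_1c_3)\sqrt\tau$. Such parameters fill a volume of at least $cV$ within $\{\chi=1\}$, so

$$\int\omega\,E[D^2]\,\mathrm d\theta\ge c\tau V.\tag{16}$$

**The Cross Term.** Let $n_j$ be the count of the parent configuration for entry $j$. We set $D=0$ if some $n_j=0$, at exponentially small cost. Changing one entry at a time gives

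$$M-F=\sum_j(\hat\theta_j-\theta_j)F_j .$$

Here $F_j$ is $\partial_jF$ evaluated at $\hat\theta$ for the earlier entries and at $\theta$ for the later ones, so it does not involve $\theta_j$. The likelihood $\ell$ of any fixed sample satisfies

$$\partial_j\ell=\frac{n_j(\hat\theta_j-\theta_j)}{\theta_j(1-\theta_j)}\,\ell .$$

Integrating by parts for each sample and summing gives

$$\int\omega\,E[(M-F)D]\,\mathrm d\theta=-\sum_j\int\frac{\partial_j\chi}{\prod_{i\ne j}\theta_i(1-\theta_i)}\,E\!\left[\frac{F_jD}{n_j}\right]\mathrm d\theta .$$

On $\Omega$, the ratio $F_j/n_j$ is a non-random $O(1/N)$ term plus $O(\zeta N^{-3/2})$. By (11) and $\sqrt\tau\ge1/N$, the last expectation is bounded in absolute value by

$$C\big(|E[D]|/N+N^{-3/2}E[D^2]^{1/2}\big)\le C\tau\alpha/\sqrt N .$$

By (15) the averaged cross term is $O(\tau V/\sqrt N)$. Together with (16), this gives $\int\omega\Delta\,\mathrm d\theta\ge c\tau V$.

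Finally, $|\Delta|\le C\tau\alpha$. For a large constant $y$, Equation (15) shows that the region $|\beta|\ge y\sqrt{\lambda/N}$ contributes at most half of this lower bound. The remaining region has volume at most $CV$, so $\Delta\ge c\tau$ somewhere in it. This proves Theorem 1. ∎

## 4 Implications for causal discovery

If any uncertain edge is costly, the worst-case error after BIC selection has order $\log N/N$. We can try to avoid this by restoring edges before estimating. A *refitting rule* assigns to each candidate $H$ a graph $H'$ with $H\subseteq H'\subseteq G$. Let $M'$ be the marginalisation estimator fitted on $\hat H'$, and define

$$H^+=H\cup\{\text{edges of }G\text{ that are not safe in }H\}.$$

**Theorem 2.** *Let $\lambda\to\infty$ with $\lambda=o(\sqrt N)$.*

1. *If $H'\supseteq H^+$ for every candidate $H$, then $E[(M'-M)^2]=O(\lambda^2/N^2)$, and the mean squared errors of $M'$ and $M$ differ by $o(1/N)$. Both statements hold uniformly on $\Theta_\varepsilon$.*
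2. *For every other rule, the worst-case excess mean squared error of $M'$ over $M$ is at least $c\lambda/N$ for large $N$.*

*Proof.* For the first part, let $e'_v$ be the refitted table minus $\hat\theta_v$. Restoring parents cannot increase the deviance, so $e'_v$ satisfies Equation (4).

On $\Omega$ we have $\tilde\theta\in\Theta_{\hat H}$. By Lemma 1, $g_v(\cdot\,;\tilde\theta)$ is free of all parents omitted from $\hat H'$. Equations (6) and (7), applied to the refitted tables, give

$$M'-M=\sum_{v,a}\big[p_{\hat\theta}(a)\,g_v(a;\theta^{(v)})-\hat p(a)\,g_v(a;\tilde\theta)\big]\,e'_v(a).$$

Both terms in the bracket are within $C\zeta\sqrt{\lambda/N}$ of $p(a)g_v(a;\theta)$. Hence $|M'-M|\le C\zeta\lambda/N$, and the mean squared errors differ by $O(\lambda^2N^{-2}+\lambda N^{-3/2})=o(1/N)$.

For the second part, suppose that $H'$ omits an edge $u\to v$ that is not safe in $H$. By Lemma 1 there is a $\theta^\circ\in\Theta_H$, interior to $\Theta_\varepsilon$, at which $g_v$ depends on $u$ and every table depends on all its parents in $H$. At this point put

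$$\gamma=g_v-E[g_v\mid\text{parents of }v\text{ in }H']\ne0 .$$

Obtain $\theta$ by adding $s\gamma$ to $\theta^\circ_v$, where $s=c\sqrt{\lambda/N}$ and $c$ is small.

Under $\theta$, the following hold at every node with probability tending to one. A parent set missing a parent in $H$ has deviance of order $N$. The parent set in $H$ has deviance at most $CN(s^2+|\hat\theta-\theta|^2)<\lambda$, so it also beats its proper supersets. Thus $\hat H=H$.

The conditional probabilities of the nodes given their parents in $H'$ are the same under $\theta$ as under $\theta^\circ$. Hence $M'=F(\theta^\circ)+O_P(N^{-1/2})$, whereas Equation (5) gives $F(\theta)=F(\theta^\circ)+sE[\gamma^2]$. Since $s\sqrt N\to\infty$, the mean squared error of $M'$ is at least $c\lambda/N$. That of $M$ is $O(1/N)$. ∎

For the triangle in which $Z$ may confound $X$ and $Y$, the rule restores $Z\to Y$ whenever $Z\to X$ was selected. This is the double selection of Belloni et al. (2014).

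When $G$ is complete, $B$ contains all predecessors of $v$ other than $u$, and (S1) and (S2) can be read off directly. Each active node $v$ receives

- edges from $X$ and from the selected parents of $X$, if $v$ comes after $X$;
- an edge from every earlier node that has a selected child after $v$ from which a selected directed path, avoiding $X$, leads to $Y$.

The second requirement does not arise when only an exposure model and an outcome model are selected.

## 5 Discussion

The order of the worst-case cost of learning is a property of the graph. No order lies strictly between the three cases of Theorem 1, and inert or cheap edges never combine into a costly set.

The edge studied by Kuipers and Moffa (2020) is the simplest cheap edge. Choosing between their estimators costs order $N^{-2}$ with the AIC and order $N^{-2}\log N$ with the BIC. Neither score makes the chosen estimator uniformly as precise as $M$, although both match it at leading order. This leading-order agreement uses only Equations (4) and (8). Without costly edges, it therefore also holds for any algorithm that selects or averages among candidates of deviance $O(\lambda)$, provided $\lambda=o(N)$.

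Our comparison is a worst case, and learning can improve precision at particular parameters. The repair in Theorem 2 recovers the leading-order precision of $M$ and does not improve on it. We have also kept the graph fixed, the edge directions known and the probabilities away from 0 and 1. The constants in Theorem 1, and their growth with the size of the network, remain to be determined.

## Appendix A. Necessity of the conditions for a safe edge

We use two standard facts. A conditional independence that holds in all positive binary networks on a DAG is a d-separation (Meek, 1995). A d-separation is equivalent to separation in the moral graph of the ancestors of the nodes involved (Lauritzen et al., 1990).

Let $v$ be active in $H$, and define three sets:

- $\mathcal A$ consists of the ancestors in $H$ of $\mathrm{pa}(v)$. It contains neither $v$ nor $Y$.
- $\mathcal K$ consists of the nodes with a directed path to $Y$ in $H$ that lies outside $\mathcal A\cup\{v,X\}$.
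- $\mathcal L$ consists of the nodes of $\mathcal A\cup\{X\}$ with a child, in $H$, that belongs to $\mathcal K$.

If $v=Y$, then $\mathcal K$ and $\mathcal L$ are empty. Otherwise $Y\in\mathcal K$, and the parents of $\mathcal K$ outside it are exactly $\mathcal L\cup\{v\}$.

**A Special Choice of Tables.** Fix a configuration $l$ of $\mathcal L$. Let each node of $\mathcal K$ equal 1 exactly when its parents in $\mathcal K\cup\{v\}$ equal 1 and its parents in $\mathcal L$ agree with $l$. Then $Y=1$ exactly when $v=1$ and $\mathcal L=l$. Equation (9) becomes

$$g_v(a)=\frac{h(l,a)}{p(a)},\qquad h(l,a)=p_1(l,a)-p_0(l,a).$$

These deterministic tables do not affect $p(a)$, so identities for $g_v$ on $\Theta_H$ extend to them by continuity.

The set $\mathcal L\cup\mathrm{pa}(v)$ contains a descendant of $X$ in $H$. To see this, take the path from $X$ to $Y$ in the definition of an active node, and consider its last node in $\mathcal A\cup\{v,X\}$. Either that node is in $\mathcal L$, or it is $v$ and its predecessor is in $\mathrm{pa}(v)$.

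Now copy the value of $X$ along the path until it first meets $\mathcal L\cup\mathrm{pa}(v)$, and set the other tables in $\mathcal A$ to $\frac12$. This shows that $h(l,a)$ is a non-zero polynomial whenever $l$ and $a$ are compatible, which proves the last claim of Lemma 1.

**The First Condition.** Suppose that $g_v$ is free of $u$ on $\Theta_H$. Then

$$\frac{h(l,1,b)}{p(1,b)}=\frac{h(l,0,b)}{p(0,b)}\quad\text{for all }l,b.\tag{17}$$

We have $u\notin\mathcal L$, since otherwise exactly one side would vanish identically for some $l$ and $b$. We also have $u\ne X$, since otherwise the two sides would have opposite signs.

The polynomial $h$ does not involve $\theta_X$. By (17), neither does $p(u\mid b)$. Hence $u$ and $I$ are independent given $B$ in every positive binary network on the augmented graph, which gives (S1).

**The Second Condition.** Remove $B$ from the moral graph on $\mathcal A\cup\{I\}$, and let $\mathcal U$ be the component of $u$. By (S1) it does not contain $I$. The distribution of $\mathcal U$ given the rest of $\mathcal A$ therefore depends only on $b$, and is unchanged by intervening on $X$.

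Split $l=(l',l'')$ into its parts inside and outside $\mathcal U$. Then

$$p_x(l,u,b)=p(l',u\mid b)\,p_x(l'',b),\qquad\frac{h(l,u,b)}{p(u,b)}=p(l'\mid u,b)\,\frac{p_1(l'',b)-p_0(l'',b)}{p(b)} .$$

For compatible $l$ and $b$ the last factor is not identically zero. By (17), $p(l'\mid u,b)$ is free of $u$, and hence so is $p_x(l\mid u,b)$.

This conclusion involves only the tables in $\mathcal A$. For arbitrary tables in $\mathcal K$, the outcome is generated from $\mathcal L$ and $v$, and under $p_x$ the node $v$ is independent of $\mathcal L$ given $\mathrm{pa}(v)$. So $p_x(Y\mid u,b,v)$ is free of $u$ throughout $\Theta_H$. Every positive binary network on $H$ with $X$ removed arises as such a $p_x$, which gives (S2). ∎

## Appendix B. Necessity of nesting

The asymptotic variance of (10) is a rational function of the tables before $v$. Suppose that it vanishes for all $\theta$ and $b$. We show that the edge is nested.

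Let $\mathcal T_\theta$ be the span of the scores $\mathbf 1\{\mathrm{pa}(w)=a\}(w-\theta_w(a))$. The influence function of $p_{\hat\theta}(u=1\mid b)$ lies in $\mathcal T_\theta$. By assumption it equals that of $\hat p(u=1\mid b)$, namely

$$\mathbf 1\{B=b\}\big(u-p(u=1\mid b)\big)/p(b).$$

These functions span all functions of $\mathrm{pa}(v)$ with mean zero given $B$.

Call a set $Q$ of nodes *full* if it contains every node of $B$ preceding its last node and if, for every $\theta$, each function $f$ of $Q$ with $E[f\mid Q\cap B]=0$ lies in $\mathcal T_\theta$. We have shown that $\mathrm{pa}(v)$ is full.

Let $Q\not\subseteq B$ be full, with last node $w$. We claim that $Q\subseteq\mathrm{pa}(w)\cup\{w\}$ and that $\mathrm{pa}(w)$ is full. Iterating this from $\mathrm{pa}(v)$ moves strictly backwards in the order. It must end at a parent set contained in $B$, and so gives the required path.

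**The Inclusion.** Let $f\in\mathcal T_\theta$ depend only on the nodes up to $w$. Conditioning on these nodes removes the scores of later ones. Hence $f|_{w=1}-f|_{w=0}$ depends only on $\mathrm{pa}(w)$.

Choose $z\in Q\setminus B$ and two configurations $o,o'$ of $Q$ that differ only at $z$. Apply the observation to

$$f=\mathbf 1\{Q=o\}/p(o)-\mathbf 1\{Q=o'\}/p(o').$$

Its difference in $w$ depends on every node of $Q\setminus\{w\}$, which proves the inclusion. It follows that $B'=\mathrm{pa}(w)\cap B$ equals $(Q\cap B)\setminus\{w\}$ and contains every node of $B$ before $w$.

**The Next Set.** For $f\in\mathcal T_\theta$, the conditional mean of $f$ given the nodes before $w$ lies in the span of their scores. Neither this span nor the distribution of those nodes involves $\theta_w$, so we may choose $\theta_w$ freely.

Let $\varphi$ be a function of $\mathrm{pa}(w)$ with $E[\varphi\mid B']=0$, and let $s>0$ be small.

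- If $w\notin B$, take $\theta_w=\frac12+s\varphi$ and $f=w-\frac12$.
- If $w\in B$, then $z\in\mathrm{pa}(w)$. We may assume $(2z-1)\varphi>0$, since such functions form a non-empty open subset of the space of all $\varphi$ and hence span it. Take $\theta_w=s(2z-1)\varphi$ and $f=w(2z-1)$.

In both cases $f$ is a function of $Q$ with $E[f\mid Q\cap B]=0$, and its conditional mean given the earlier nodes is $s\varphi$. So $\varphi\in\mathcal T_\theta$, and $\mathrm{pa}(w)$ is full. ∎

## Appendix C. Stability of the selected tables

We prove Equation (14). Write $e(t,\pi)$ for entry $a$ of the selected table minus $t$, and set it to zero for $t$ outside the unit cube. Given the earlier nodes, the coordinates of $t=\theta_v+\xi/\sqrt N$ are independent binomial proportions with $N\pi(a')$ trials.

Let $\pi^\circ(a')=p(a')$. We define $\mu_f$ as the mean of $f(\xi)e(t,\pi^\circ)$ when the coordinates of $\xi$ are independent centred normals with variances $\theta_v(a')(1-\theta_v(a'))/p(a')$.

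Differentiating Equation (2) gives, for any two parent sets and any configuration $a'$,

$$\frac{\partial(\mathrm{dev}_T-\mathrm{dev}_{T'})}{\partial t(a')}=2N\pi(a')\big[\operatorname{logit}m^{T'}(a')-\operatorname{logit}m^T(a')\big].\tag{18}$$

The sign is that of $m^{T'}(a')-m^T(a')$, which is affine in $t(a')$. Along a coordinate line, each score difference is therefore either constant or strictly monotone on each of at most two intervals. So the selected set changes a bounded number of times along the line, and $e$ is affine between changes.

**Changing the Distribution.** We use the non-uniform Berry–Esseen theorem (Petrov, 1995, Chapter 5). For $j\ge3$, the distribution function of a standardised sum of $n$ independent, identically distributed variables differs from the normal one at $x$ by at most $Cn^{-1/2}(1+|x|)^{-j}$. The constant depends only on $j$ and the standardised absolute moment of order $j$.

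The variances under $\pi$ and $\pi^\circ$ differ by a factor $1+O(\delta)$. For each coordinate of $\xi$, the binomial and normal distribution functions thus differ by at most $C\delta(1+|x|)^{-q-3}$.

We replace the coordinates one at a time. Call the current one $x$ and the others $y$. As a function of $x$, the product $fe$ is supported on a bounded number of intervals, on each of which it is a polynomial and $|x|+|y|\ge r$. By Equation (4), it and its derivative are bounded there by

$$C\sqrt{\lambda/N}\,(1+|x|+|y|)\le C\alpha\sqrt{\lambda/N}\,(1+|x|+|y|)^{q+1}.$$

Integrate by parts on each interval and average over $y$, which has bounded moments. The total change in the mean is $O(\delta\alpha\sqrt{\lambda/N})$.

**Changing the Weights.** Now let $\xi$ be normal, and let $T$ and $T^\circ$ be selected at $(t,\pi)$ and $(t,\pi^\circ)$. Then

$$e(t,\pi)-e(t,\pi^\circ)=\big[m^T(t,\pi)-m^{T^\circ}(t,\pi)\big](a)+\big[m^{T^\circ}(t,\pi)-m^{T^\circ}(t,\pi^\circ)\big](a).$$

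Both brackets vanish unless $|\xi|\ge r$, so we may again insert the factor $\alpha(1+|\xi|)^q$ in their bounds.

The entries of $t$ pooled by $T^\circ$ differ by $O(\sqrt{\lambda/N})$. The second bracket is therefore $O(\delta\sqrt{\lambda/N})$.

For the first bracket, the minimum in Equation (2) shows that changing the weights changes each deviance by a factor of at most $1+C\delta$ in either direction. The deviances of $T$ and $T^\circ$ are thus $O(\lambda)$ under both weights. Let $\Gamma(t)$ be the score of $T$ minus that of $T^\circ$ under $\pi$. It is non-positive, while its counterpart under $\pi^\circ$ is non-negative, so $|\Gamma|\le C\delta\lambda$.

By (18), the first bracket is at most $C|\partial\Gamma/\partial t(a)|/N$ in absolute value. For each of the finitely many pairs $(T,T^\circ)$, the function $\Gamma$ has at most two monotone pieces in $t(a)$, so

$$\int\left|\frac{\partial\Gamma}{\partial t(a)}\right|\mathbf 1\{|\Gamma|\le C\delta\lambda\}\,\mathrm dt(a)\le C\delta\lambda .$$

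The normal density of $t(a)$, multiplied by any fixed power of $1+|\xi(a)|$, is at most $C\sqrt N$. After averaging over the other coordinates, the first bracket contributes $O(\delta\lambda\alpha/\sqrt N)$. Since $\lambda\ge1$, the other errors are also of at most this order, which proves Equation (14). ∎
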